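# Single-Letter Secrecy Capacity of the Wire-Tap Channel with a Helper, Given Enough Uses of a Non-Factorizing Public Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender and an independent helper share an arbitrary discrete memoryless wire-tap channel. Each use of it comes with $\ell$ uses of a public multiple access channel, whose output is seen by both the receiver and the eavesdropper. If the law of this side channel factorizes between the senders, it never changes the secrecy capacity. Otherwise, for all $\ell$ above a finite threshold, the secrecy capacity is exactly the maximum of $I(U;Y|Q)-I(U;Z|Q)$, where the two inputs are independent but $Q$ and $U$ may depend on both. Among side channels with a less noisy eavesdropper, those that give this formula are characterized. For an explicit open class of channels with no side channel, it follows that the secrecy capacity is positive if and only if it is positive under full cooperation of the senders. For every $k$, this class contains a binary-input channel with positive secrecy capacity on which the $k$-letter regions of Lai and El Gamal, of Tang et al., and of Marina et al. give zero equivocation.

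**Index Terms.** Information-theoretic secrecy, wire-tap channel, helping interferer, secrecy capacity, rate-equivocation region, superactivation.

## I. Introduction

This paper determines the secrecy capacity of every discrete memoryless wire-tap channel with a helping interferer, provided that the two senders also have enough uses of a public channel on which their signals interact.

The helper model originates in the noise-forwarding scheme of Lai and El Gamal [1], where a second sender that does not know the message transmits dummy codewords. Tang et al. [2] removed the requirement that the receiver decode these codewords. Marina, Yagi and Poor [3] added a public layer $Q_1$ at the first sender. Their rate-equivocation region reduces to that of the ordinary wire-tap channel [4], [5] when the helper is silent. For Gaussian channels, structured signals give further gains at high power [6], [7].

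In the regions of [1]–[3] for this model, each auxiliary random variable belongs to one sender. In the outer bound of [1, Theorem 1], the auxiliary variables depend on both inputs. Lai and El Gamal single out the gap between their inner and outer bounds as their most important open problem. Since no terminal knows both inputs, one might expect the joint variables to be an artifact of the converse.

We show that the outer bound on equivocation, restricted to independent inputs, is attained once a suitable side channel is added, although that side channel has no secrecy capacity even for cooperating senders. No degradedness or symmetry is assumed of the main channel. We characterize the suitable side channels among those with a less noisy eavesdropper. Many channels can also serve as their own side channel, and for these we obtain an exact criterion for positive secrecy capacity in the original model.

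The scheme reveals a function of both inputs while hiding everything else about them. It draws on the following earlier work.

- The expression $I(U;Y|Q)-I(U;Z|Q)$ and the masking step come from key agreement [8], [9].
- Revealing a function through a noiseless sum is the additive randomized encoding of Halevi et al. [10]. Bitansky et al. [11] proved that statistically secure encodings exist for all finite functions. We need a version with noise, different outputs at the two observers, and constant rate, so we give full proofs.
- Our AND gate is a noisy analogue of the encoding of OR in [10]. Lifting one-sided privacy appears in [12], and sharing a choice bit is a standard device in oblivious transfer [13]. Resolvability was used for secure over-the-air computation in [14].
- The constant-rate step uses the secret sharing of Chen and Cramer [15], in the manner of [16].
- Assistance by a zero-capacity side channel, and the resulting superactivation, have precedents in quantum information [17], [18].

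Section II gives the model and the known bounds. Section III contains the capacity theorem, and Section IV treats channels without a side channel. Section V is a note on more than two senders, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. The Wire-Tap Channel with a Helping Interferer

A *channel* $\mathsf W$ is a conditional probability mass function (PMF) $P(y,z|x_1,x_2)$ on finite alphabets, used memorylessly. The receiver observes $Y$ and the eavesdropper observes $Z$. Sender 1 maps a uniform message $M$ to $X_1^N$ using private randomness. Sender 2, the helper, draws $X_2^N$ independently of $(M,X_1^N)$. There is no common randomness, and neither sender observes any output. Logarithms are to base 2.

**Definition 1.** A pair $(R_1,R_{\rm e})$ with $0\le R_{\rm e}\le R_1$ is *achievable* if there are codes with rate tending to $R_1$, error probability tending to zero, and $\liminf \frac1N H(M|Z^N)\ge R_{\rm e}$. The *secrecy capacity* $C_s(\mathsf W)$ is the supremum of the $R$ for which $(R,R)$ is achievable.

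We write $\mathsf W\times\mathsf J$ for the parallel use of two channels with independent noises, and $\mathsf J^\ell$ for $\ell$ parallel copies. These are again channels of the above kind. The outputs of a side channel $\mathsf J$, or of a power of it, are denoted by $\tilde Y$ and $\tilde Z$.

**Definition 2.** A channel is *dominated* if the eavesdropper is less noisy than the receiver, that is, $I(U;Y)\le I(U;Z)$ for every joint PMF $P_{UX_1X_2}$. It is *public* if $Y=Z$. A public channel *factorizes* if $P(y|x_1,x_2)=\alpha(y,x_1)\beta(y,x_2)$ for some nonnegative functions $\alpha,\beta$.

By [5], a channel is dominated exactly when a single sender controlling both inputs has zero secrecy capacity. Public channels are dominated. A pair of separate public links factorizes. The public channel $Y=X_1\oplus X_2$ does not, even after a binary symmetric channel with crossover probability different from $1/2$.

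### B. Known Bounds

We use the multi-letter expression
$$
C_s(\mathsf W)=\sup_N\ \sup_{P_{VX_1^N}P_{X_2^N}}\ \frac1N\big[I(V;Y^N)-I(V;Z^N)\big]. \tag{1}
$$
Achievability follows by fixing the helper's PMF and applying [5] to blocks of length $N$. The converse follows from Fano's inequality with $V=M$, which also gives $R_{\rm e}\le C_s(\mathsf W)$ for every achievable pair.

Call $(U_1,U_2)$ an *independent pair* if the joint PMF of these variables and the inputs is $P_{U_1X_1}P_{U_2X_2}$. Define
$$
D(\mathsf W)=\sup\big[I(U_1U_2;Y)-I(U_1U_2;Z)\big],
$$
with the supremum over independent pairs. The largest region in [3, Section IV] contains the noise-forwarding region of [1] and the secrecy rate of [2]. Before convexification, its equivocation is at most the positive part of one of
$$
\begin{gathered}
I(U_1;Y|U_2Q_1)-I(U_1;Z|U_2Q_1),\\
I(U_1U_2;Y|Q_1)-I(U_1U_2;Z|Q_1),\\
I(U_1;Y|Q_1)-I(U_1;Z|Q_1),
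\end{gathered}
$$
where $(Q_1,U_1,X_1)$ is independent of $(U_2,X_2)$. Conditioning on $Q_1$ or $U_2$ preserves this independence. Hence all these regions satisfy
$$
R_{\rm e}\le D(\mathsf W). \tag{2}
$$

## III. Secrecy Capacity with a Side Channel

We now let the auxiliary variables depend on both inputs, and define
$$
C^*(\mathsf W)=\max_{P_{X_1}P_{X_2}P_{QU|X_1X_2}}\big[I(U;Y|Q)-I(U;Z|Q)\big]. \tag{3}
$$
This is the equivocation bound of [1, Theorem 1] with independent inputs. Its basic properties follow from standard arguments.

**Proposition 1.** Let $d=|\mathcal X_1||\mathcal X_2|$.

(a) The maximum in (3) is attained with $|\mathcal Q|,|\mathcal U|\le d$.

(b) $C^*(\mathsf W\times\mathsf J)\le C^*(\mathsf W)+C^*(\mathsf J)$, and $C_s(\mathsf W)\le C^*(\mathsf W)$.

(c) $C^*(\mathsf W)=0$ if and only if $\mathsf W$ is dominated. In particular, products of dominated channels are dominated.

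*Proof:* (a) Put $X=(X_1,X_2)$, and let $\psi(\pi)=H(Y)-H(Z)$ under the input PMF $\pi$. The objective is $\mathbb E\psi(P_{X|Q})-\mathbb E\psi(P_{X|QU})$. Apply the support lemma [19] first to $U$ for each value of $Q$, and then to $Q$. Each step preserves $d-1$ input probabilities and the objective. Compactness gives a maximizer.

(b) Adding and subtracting $I(U;Z\tilde Y|Q)$ gives
$$
\begin{aligned}
I(U;Y\tilde Y|Q)-I(U;Z\tilde Z|Q)
={}&\big[I(U;Y|Q\tilde Y)-I(U;Z|Q\tilde Y)\big]\\
&+\big[I(U;\tilde Y|QZ)-I(U;\tilde Z|QZ)\big].
\end{aligned}
$$
The two brackets are admissible in (3) for $\mathsf W$ and $\mathsf J$, respectively. Then (1) gives $C_s(\mathsf W)\le\sup_N C^*(\mathsf W^N)/N\le C^*(\mathsf W)$.

(c) If $\mathsf W$ is dominated, the difference in (3) is nonpositive for each value of $Q$. Otherwise, take $U$ with $I(U;Y)>I(U;Z)$ under some joint input PMF $\pi$. The uniform PMF is a product, and it equals $\frac1d\pi+(1-\frac1d)\pi'$ for some PMF $\pi'$. Let $Q$ indicate the component, and let $U$ be constant on the second one. This gives $C^*(\mathsf W)>0$. $\square$

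The side channel is required to have the following property.

**Definition 3.** A channel satisfies the *gate condition* if some independent pair satisfies
$$I(U_1;Y|U_2)>I(U_1;Z), \tag{4}$$
$$I(U_2;Y|U_1)>I(U_2;Z), \tag{5}$$
$$I(U_1U_2;Y)>I(U_1;Z)+I(U_2;Z). \tag{6}$$

For a dominated channel, (6) implies (4) and (5) by the chain rule. For a public channel, (6) reads $I(U_1;U_2|Y)>0$. With uniform $U_t=X_t$, this holds exactly when the channel does not factorize.

**Proposition 2.** Let $\mathsf J$ satisfy the gate condition, and fix finite alphabets $\mathcal X_1,\mathcal X_2$. There is a finite $\ell_0$ such that
$$
C_s(\mathsf W\times\mathsf J^{\ell})\ge C^*(\mathsf W)
$$
for every $\ell\ge\ell_0$ and every channel $\mathsf W$ with these input alphabets. The same $\ell_0$ works for all side channels in a neighborhood of $\mathsf J$.

The proof is in Appendices A and B. Under (4)–(6), the senders can choose codebooks such that either one alone is indistinguishable from random noise at the eavesdropper, while the receiver detects when both are in use. This reveals the AND of two private bits and nothing more. From such gates, any fixed function of two private inputs can be revealed at a bounded cost per evaluation. The senders transmit independent and identically distributed (i.i.d.) symbols over $\mathsf W$, and reveal $Q$ and a masked copy of $U$ for each symbol.

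To show that the gate condition is the right one, we use a single test channel $\mathsf W_0$. It has binary inputs and
$$
Y=(\Sigma,X_\Sigma),\qquad Z=X_1\oplus X_2,
$$
where $\Sigma$ is uniform on $\{1,2\}$ and independent of the inputs. A uniform helper achieves the secrecy rate $1/2=\max I(X_1;Y|X_2)$, so $C_s(\mathsf W_0)=1/2$. Uniform inputs with $Q=X_1\oplus X_2$ and $U=X_1$ give $C^*(\mathsf W_0)=1$.

**Theorem 1.** For a dominated channel $\mathsf J$, the following are equivalent.

(i) Some power $\mathsf J^k$ has an independent pair satisfying (6).

(ii) For every channel $\mathsf W$ there is a finite $\ell_0$, depending only on $\mathsf J$ and the input alphabet sizes of $\mathsf W$, such that
$$
C_s(\mathsf W\times\mathsf J^\ell)=C^*(\mathsf W)\qquad\text{for all }\ell\ge\ell_0. \tag{7}
$$

(iii) $C_s(\mathsf W_0\times\mathsf J^\ell)>4/5$ for some $\ell$.

If $\mathsf J$ is public, these statements hold exactly when $\mathsf J$ does not factorize. If it factorizes, then $C_s(\mathsf W\times\mathsf J^\ell)=C_s(\mathsf W)$ for all $\mathsf W$ and $\ell$.

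*Proof:* Assume (i). The channel $\mathsf J^k$ is dominated, so it satisfies the gate condition, and Proposition 2 gives the lower bound in (7). Proposition 1 gives
$$
C_s(\mathsf W\times\mathsf J^\ell)\le C^*(\mathsf W)+\ell\, C^*(\mathsf J)=C^*(\mathsf W).
$$
Thus (i) implies (ii). Taking $\mathsf W=\mathsf W_0$ shows that (ii) implies (iii). Appendix C shows that (iii) implies (i).

A non-factorizing public channel satisfies (i) with $k=1$. Suppose instead that $\mathsf J$ is public and factorizes. Consider any PMF in (1) for $\mathsf W\times\mathsf J^\ell$. The likelihood of the side output $\tilde Y=\tilde Z$ is a product of one factor for each sender. Hence $(V,X_1^N)$ and $X_2^N$ remain independent given each value of $\tilde Y$. By (1) for $\mathsf W$,
$$
I(V;Y^N\tilde Y)-I(V;Z^N\tilde Y)=I(V;Y^N|\tilde Y)-I(V;Z^N|\tilde Y)\le NC_s(\mathsf W).
$$
So $\mathsf J$ gives no gain, and (iii) fails. $\square$

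**Corollary 1.** Let $\mathsf J$ be dominated and satisfy (i). Let $C_{\mathsf J}=\max I(X_1;\tilde Y|X_2)$, evaluated on $\mathsf J$, and let $\ell\ge\ell_0$. In the range $R_1\le C^*(\mathsf W)+(\ell-\ell_0)C_{\mathsf J}$, the capacity-equivocation region of $\mathsf W\times\mathsf J^\ell$ is
$$
0\le R_{\rm e}\le\min\{R_1,C^*(\mathsf W)\}.
$$

*Proof:* Send a secret part of the message over $\mathsf W\times\mathsf J^{\ell_0}$, and an independent unprotected part over the remaining copies of $\mathsf J$. The converse is $R_{\rm e}\le C_s$. $\square$

The next corollary concerns upper bounds for the original model.

**Corollary 2.** Let $B$ be an upper bound on $C_s$ for all channels. Suppose that $B$ is subadditive under products and vanishes on public channels. Then $B\ge C^*$. Thus $C^*$ is the smallest bound with these properties.

*Proof:* For the public channel $\mathsf J$ with output $X_1\oplus X_2$,
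$$
C^*(\mathsf W)=C_s(\mathsf W\times\mathsf J^{\ell_0})\le B(\mathsf W)+\ell_0B(\mathsf J)=B(\mathsf W).\qquad\square
$$

## IV. Secrecy without a Side Channel

A channel that satisfies the gate condition can act as its own side channel.

**Theorem 2.** Suppose that $\mathsf W$ has an independent pair satisfying (4) and (6). Then $C_s(\mathsf W)>0$ if and only if $\mathsf W$ is not dominated. If the pair also satisfies (5), then
$$
\frac{C^*(\mathsf W)}{\ell_0+1}\le C_s(\mathsf W)\le C^*(\mathsf W), \tag{8}
$$
with one finite $\ell_0$ valid throughout a neighborhood of $\mathsf W$.

*Proof:* If (5) holds, apply Proposition 2 with $\mathsf J=\mathsf W$. Since $C_s(\mathsf W^{\ell_0+1})=(\ell_0+1)C_s(\mathsf W)$, this gives (8), and Proposition 1(c) gives the criterion. If (5) fails, then (6) gives
$$
I(U_1;Y)=I(U_1U_2;Y)-I(U_2;Y|U_1)>I(U_1;Z).
$$
In that case $C_s(\mathsf W)>0$ by (1), and $\mathsf W$ is not dominated. $\square$

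The hypothesis defines an open set, which contains every non-factorizing public channel. On this set, a helper that knows nothing makes secrecy possible whenever a fully cooperating second sender would.

For comparison, noise forwarding with joint decoding gives a positive rate when (4) holds and $I(U_1U_2;Y)>I(U_1U_2;Z)$ [1], [2]. The right side of (6) is smaller than $I(U_1U_2;Z)$ by $I(U_1;U_2|Z)$. Moreover, in Theorem 2 the receiver's advantage may occur under a different input PMF, and that PMF may be correlated.

**Corollary 3.** Let both inputs range over a finite abelian group. Let $Z=X_1+X_2+N_0$ with noise $N_0$ independent of the inputs, and let the receiver's channel be arbitrary. Then $C_s>0$ if and only if the channel is not dominated and $P(y|x_1,x_2)$ depends on $x_1$ for some $x_2$.

*Proof:* For uniform $U_t=X_t$ we have $I(U_t;Z)=0$. Hence (4) and (6) hold if the stated dependence is present. If it is absent, no message reaches the receiver. $\square$

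No fixed multi-letter extension of the earlier regions recovers Theorem 2, even on fixed alphabets.

**Proposition 3.** For every $k$ there is a channel $\mathsf W$ with binary inputs and $|\mathcal Y|=|\mathcal Z|=18$ that satisfies the gate condition and has $C_s(\mathsf W)>0$ and $D(\mathsf W^k)=0$. By (2), the regions of Section II-B give zero equivocation on $\mathsf W^k$.

*Proof:* See Appendix D. $\square$

## V. A Note on Several Helpers and the Multiple Access Wire-Tap Channel

Consider $K$ independent senders. Define $C^*$ by (3) with $K$ mutually independent inputs. Then (1) and Proposition 1 hold as before, with $d=\prod_t|\mathcal X_t|$.

For a public channel $\mathsf J$ with $K$ inputs, join senders $s$ and $t$ by an edge if some fixed choice of the other inputs leaves a non-factorizing channel for $s$ and $t$.

**Theorem 3.** Let $\mathsf J$ be public, and suppose that this graph is connected. For every $K$-input channel $\mathsf W$ and all sufficiently large $\ell$, the secrecy capacity of $\mathsf W\times\mathsf J^\ell$ with one sender and $K-1$ helpers is $C^*(\mathsf W)$. If all senders have independent messages that must be jointly secret, the secrecy capacity region consists of the nonnegative rates with
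$$
R_1+\dots+R_K\le C^*(\mathsf W).
$$

*Proof:* The converse follows from Fano's inequality and Proposition 1(b), with $U$ the tuple of messages. By time sharing, it suffices to achieve $C^*(\mathsf W)$ for an arbitrary single sender. Appendix B does this, with a table indexed by all the helpers' inputs, once Lemma 3 of Appendix A is extended to functions of $K$ inputs.

We use a theorem of Feige, Kilian and Naor [20]. For every finite function $f(a,b)$, there are a finite random variable $\Omega$ and maps $g,h$ such that $(g(a,\Omega),h(b,\Omega))$ determines $f(a,b)$ and has a PMF that depends only on $f(a,b)$.

Take a spanning tree and a leaf $t$ with neighbor $s$. Let $b$ be the input of $t$, let $a$ collect the other inputs, and let $s$ draw $\Omega$ privately. Then $h$ is a function of data held by $s$ and $t$, and $g$ is a function of data held by the $K-1$ senders other than $t$. Repeat the step on $g$ with fresh randomness until two senders remain.

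This produces one two-party function for each edge of the tree. Together their values determine $f$, and their joint PMF depends only on the value of $f$. Apply Lemma 3 to each edge on separate uses of $\mathsf J$, with the other inputs fixed. The costs and the errors add over the $K-1$ edges. $\square$

## VI. Conclusion

With enough uses of any non-factorizing public channel, the secrecy capacity of every discrete memoryless wire-tap channel with a helper is the single-letter quantity (3). The public layer of [3] is replaced by a variable that depends on both inputs and that neither sender needs to know. For channels satisfying (4) and (6), the same scheme decides when secrecy is possible with no side channel.

We have not determined the value of the secrecy capacity of a general channel without a side channel. The threshold $\ell_0$ given by the proof is large, and we have not tried to minimize it.

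## Appendix A: Revealing a Function over the Side Channel

Throughout this appendix, $\mathsf J$ satisfies the gate condition.

Let $f:\mathcal A\times\mathcal B\to\mathcal C$ be a function on finite sets. Sender 1 holds $a$ and sender 2 holds $b$. An *$(m,\epsilon)$-scheme* for $f$ consists of privately randomized encoders for $m$ uses of $\mathsf J$, a decoder, and PMFs $(S_c)_{c\in\mathcal C}$, such that for every $(a,b)$:

- the decoder recovers $f(a,b)$ from $\tilde Y^m$ with probability at least $1-\epsilon$;
- the PMF of $\tilde Z^m$ is within total variation distance $\epsilon$ of $S_{f(a,b)}$.

### A. The AND Function

**Lemma 1.** For every $\epsilon>0$, the function $a\wedge b$ on $\{0,1\}^2$ has an $(m,\epsilon)$-scheme for some $m$.

*Proof:*

*1) Codebook generation:* By (4)–(6), we can choose $\rho_t>I(U_t;\tilde Z)$, $t=1,2$, with
$$
\rho_1<I(U_1;\tilde Y|U_2),\qquad \rho_2<I(U_2;\tilde Y|U_1),\qquad \rho_1+\rho_2<I(U_1U_2;\tilde Y).
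$$
For sender $t$, draw $\lceil2^{m\rho_t}\rceil$ independent words from $P_{U_t}^m$.

*2) Encoding:* A sender whose bit is 1 selects a uniform word from its codebook. A sender whose bit is 0 draws a fresh word from $P_{U_t}^m$. The word is passed through $P_{X_t|U_t}$ and transmitted.

*3) Decoding:* The receiver outputs 1 if and only if some pair of codewords is jointly typical with $\tilde Y^m$.

*4) Analysis of reliability:* Average over the codebooks. For input $(1,1)$, the transmitted pair is typical with probability tending to one.

For input $(1,0)$, a pair containing the index selected by sender 1 is typical with probability at most $2^{-m(I(U_2;\tilde Y|U_1)-\delta)}$. Every other pair is independent of $\tilde Y^m$, and is typical with probability at most $2^{-m(I(U_1U_2;\tilde Y)-\delta)}$. Here $\delta$ can be made arbitrarily small [19], so the union bound tends to zero. Input $(0,1)$ is symmetric. For $(0,0)$, all pairs are independent of $\tilde Y^m$.

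*5) Analysis of secrecy:* Let $S_1$ be the actual PMF of $\tilde Z^m$ for input $(1,1)$. Let $S_0=P_{\tilde Z}^m$, which is the actual PMF for $(0,0)$.

For input $(1,0)$, the eavesdropper sees a uniform codeword through the memoryless channel $P_{\tilde Z|U_1}$. The soft-covering lemma [21] states that, for an i.i.d. codebook of rate above $I(U_1;\tilde Z)$, the expected total variation distance between this output and $P_{\tilde Z}^m$ tends to zero. Input $(0,1)$ is symmetric.

The expected sum of the four error probabilities and the two distances tends to zero. Hence some fixed pair of codebooks makes the sum at most $\epsilon$. $\square$

### B. Arbitrary Functions

**Lemma 2.** For every $f$ and $\epsilon>0$, there is an $(m,\epsilon)$-scheme for some $m$.

*Proof:* We may treat the output bits separately, so let $f$ be binary. First assume ideal gates, which reveal the AND of their inputs and nothing else.

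Suppose that sender 1 holds bits $e_0,e_1$ and sender 2 holds a bit $c$. Sender 1 draws a uniform bit $r$, and they reveal
$$
r\wedge1,\qquad (e_0\oplus r)\wedge(1\oplus c),\qquad (e_1\oplus r)\wedge c.
$$
The three outputs sum to $e_c$ modulo 2. They equal $(e_c,0,0)$ if $r=e_c$, and $(1\oplus e_c,1\oplus c,c)$ otherwise. So this *selection* reveals $e_c$, and it exposes $c$ with probability $1/2$, independently of the inputs. It reveals nothing else.

Fix an integer $n$. For each $\beta\in\mathcal B$, sender 2 draws bits $c_{\beta1},\dots,c_{\beta n}$ uniformly subject to $\bigoplus_ic_{\beta i}=\mathbf 1\{b=\beta\}$. Sender 1 draws bits $w_{\beta i}$ uniformly subject to $\bigoplus_{\beta,i}w_{\beta i}=0$. With one selection for each $(\beta,i)$, they reveal
$$
o_{\beta i}=w_{\beta i}\oplus f(a,\beta)c_{\beta i}.
$$
The vector $o$ is uniform subject to having parity $f(a,b)$, and it is independent of the $c_{\beta i}$. Except with probability at most $|\mathcal B|2^{-n}$, every $\beta$ has an unexposed bit. For each such exposure pattern, the exposed bits are i.i.d. uniform, so the PMF of all gate outputs depends only on $f(a,b)$.

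Now replace the $3n|\mathcal B|$ ideal gates by independent runs of Lemma 1 with parameter $\epsilon'$. This adds at most $3n|\mathcal B|\epsilon'$ to both the error probability and the distance. Choose $n$ large and then $\epsilon'$ small. $\square$

### C. Constant Rate

The cost in Lemma 2 may grow as $\epsilon\to0$. To obtain a finite $\ell_0$, we need vanishing error at a bounded cost per evaluation. Let $f^N$ denote $N$ parallel evaluations of $f$.

**Lemma 3.** For every $f$ there is a finite $\ell_0$ such that, for infinitely many $N$, the function $f^N$ has an $(\ell_0N,e^{-N/7})$-scheme. The same $\ell_0$ works in a neighborhood of $\mathsf J$.

*Proof:* Let $\mathbb F=\mathbb F_{256}$. There are function fields over $\mathbb F$ of unbounded genus for which the ratio of the number of rational places to the genus tends to $\sqrt{256}-1=15$ [22]. So for infinitely many $N$ there is one of genus $N$ with distinct rational places
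$$
p_\infty,\qquad p_1,\dots,p_N,\qquad q_1,\dots,q_{11N}.
$$
Let $L_s$ be the space of functions whose only pole, if any, is at $p_\infty$ and has order at most $s$. We use three standard facts [23].

- Products of two elements of $L_{4N}$ lie in $L_{8N}$.
- A nonzero element of $L_{8N}$ has at most $8N$ zeros.
- Evaluation of $L_{4N}$ at any $j\le2N$ distinct rational places other than $p_\infty$ maps onto $\mathbb F^j$. This follows from the Riemann–Roch theorem, since $4N-j\ge2N-1$.

*1) Inner scheme:* Embed $\mathcal C$ in some $\mathbb F^\nu$. Let $G_a$ be the matrix with columns $f(a,\beta)$, $\beta\in\mathcal B$, and let $v_b$ be the $b$th unit vector. Then $f(a,b)=G_av_b$. Define
$$
g((G,r),v)=Gv+r,\qquad G\in\mathbb F^{\nu\times|\mathcal B|},\quad r\in\mathbb F^\nu,\quad v\in\mathbb F^{|\mathcal B|}.
$$
Let $n_g$ be the number of input pairs of $g$, and put $\epsilon=1/(100n_g)$. By Lemma 2, fix an $(m,\epsilon/2)$-scheme for $g$. By continuity, it is an $(m,\epsilon)$-scheme for all channels near $\mathsf J$.

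Fix an output value $c$. The eavesdropper's PMFs for the inputs with output $c$ are all within $\epsilon$ of $S_c$. Their pointwise minimum therefore has mass at least $1-n_g\epsilon=0.99$. So each of them equals $0.99S_c'+0.01S''$, where the PMF $S_c'$ depends only on $c$ and the PMF $S''$ may depend on the inputs.

Thus the eavesdropper's observation can be generated from the output of $g$, together with the inputs if the run is *exposed*. Runs are exposed with probability $0.01$, independently of one another and of the inputs.

*2) Encoding:* Sender 1 draws a matrix $G$ with entries in $L_{4N}$, uniformly subject to $G(p_j)=G_{a_j}$ for all $j$. It independently draws $r\in L_{8N}^\nu$, uniformly subject to $r(p_j)=0$ for all $j$. Sender 2 draws $v\in L_{4N}^{|\mathcal B|}$, uniformly subject to $v(p_j)=v_{b_j}$ for all $j$.

For each $i\le11N$, they run the inner scheme on $(G(q_i),r(q_i))$ and $v(q_i)$. This takes $\ell_0N$ channel uses, with $\ell_0=11m$.

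*3) Analysis of reliability:* The correct outputs are the values $w(q_i)$ of $w=Gv+r\in L_{8N}^\nu$, and $w(p_j)=f(a_j,b_j)$. Distinct elements of $L_{8N}^\nu$ differ at $3N$ or more of the $q_i$. So the receiver recovers $w$ if at most $N$ runs are decoded wrongly.

Given their inputs, the runs fail independently, each with probability at most $0.01$. By Hoeffding's inequality, more than $N$ fail with probability at most $\exp(-2(0.89)^2N/11)\le e^{-N/7}$.

*4) Analysis of secrecy:* By the same bound, the set $\Lambda$ of exposed runs has size at most $N$, except with probability at most $e^{-N/7}$. Fix such a $\Lambda$.

Because of $r$, the vector $w$ is uniform on
$$
\{w\in L_{8N}^\nu:\ w(p_j)=f(a_j,b_j)\text{ for all }j\},
$$
and it is independent of $(G,v)$. By the third fact, the values $G(q_i),v(q_i)$, $i\in\Lambda$, are jointly uniform whatever the inputs are. Finally, $r(q_i)=w(q_i)-G(q_i)v(q_i)$.

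Hence, given $|\Lambda|\le N$, the PMF of the eavesdropper's observation depends only on the values $f(a_j,b_j)$. Take these conditional PMFs as the $S_c$. $\square$

## Appendix B: Proof of Proposition 2

Fix a maximizer in (3). By Proposition 1(a), let $Q$ and $U$ take values in $\mathbb Z_d$. Let $f(a,b)=a(b)$, where $a$ is a table $\mathcal X_2\to\mathbb Z_d^2$ and $b\in\mathcal X_2$. This function depends only on the input alphabets. Take $\ell_0$ and $N$ from Lemma 3, and put $\epsilon_N=e^{-N/7}$. Any further copies of $\mathsf J$ receive fixed inputs.

*1) Encoding:* Independently for $i=1,\dots,N$, the senders draw $X_{1i}\sim P_{X_1}$ and $X_{2i}\sim P_{X_2}$, and transmit them over $\mathsf W$. For every $\xi\in\mathcal X_2$, sender 1 draws
$$
(Q_i(\xi),U_i(\xi))\sim P_{QU|X_1X_2}(\cdot|X_{1i},\xi).
$$
It also draws an independent uniform $V_i\in\mathbb Z_d$. Put
$$
a_i:\ \xi\mapsto\big(Q_i(\xi),\,U_i(\xi)+V_i\big),\qquad b_i=X_{2i}.
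$$
The senders run the scheme for $f^N$ on these inputs, producing the side outputs $\tilde Y,\tilde Z$.

Write $Q_i=Q_i(X_{2i})$ and $U_i=U_i(X_{2i})$. The tuples $(Q_i,U_i,X_{1i},X_{2i},Y_i,Z_i)$ are i.i.d. with the maximizing PMF, and they are independent of $V^N$. The function values are $F_i=(Q_i,U_i+V_i)$. Since $U_i+V_i$ is uniform and independent of the $i$th tuple,
$$
H(V^N|Y^NF^N)=NH(U|YQ),\qquad H(V^N|Z^NF^N)=NH(U|ZQ). \tag{9}
$$

*2) Analysis of reliability:* Fano's inequality gives $H(F^N|\tilde Y)\le1+2\epsilon_NN\log d$. With (9),
$$
H(V^N|Y^N\tilde Y)\le NH(U|YQ)+1+2\epsilon_NN\log d. \tag{10}
$$

*3) Analysis of equivocation:* Given $(a^N,b^N)$, the output $\tilde Z$ is independent of $(V^N,Z^N)$, and its PMF is within $\epsilon_N$ of $S_{F^N}$. We can therefore couple it with a variable $Z'$ whose conditional PMF given $(a^N,b^N,V^N,Z^N)$ is $S_{F^N}$, such that $\Pr(Z'\ne\tilde Z)\le\epsilon_N$.

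Data processing gives the first inequality below. Conditioning on the indicator of $\{Z'\neq\tilde Z\}$ gives the second:
$$
NH(U|ZQ)\le H(V^N|Z^NZ')\le H(V^N|Z^N\tilde Z)+1+\epsilon_NN\log d. \tag{11}
$$

By (10) and (11),
$$
\frac1N\big[I(V^N;Y^N\tilde Y)-I(V^N;Z^N\tilde Z)\big]\ge C^*(\mathsf W)-\frac2N-3\epsilon_N\log d.
$$
The helper's inputs on both channels are independent of $V^N$ and the inputs of sender 1 taken together. So (1) applies to $\mathsf W\times\mathsf J^\ell$ with $V=V^N$. Let $N\to\infty$ along the sequence of Lemma 3. $\square$

## Appendix C: Necessity in Theorem 1

Assume (iii). By (1), there are $N$, an admissible $V$, and $R>4/5$ with
$$
NR=I(V;Y^N\tilde Y)-I(V;Z^N\tilde Z).
$$
Here $X_t^N,Y^N,Z^N$ refer to $\mathsf W_0$, and $\tilde Y,\tilde Z$ refer to $\mathsf J^{\ell N}$. The latter channel is dominated by Proposition 1(c). Hence $I(V;\tilde Y|O)\le I(V;\tilde Z|O)$ for $O=Y^N$ and for $O=Z^N$. These two inequalities give, respectively,
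$$NR\le I(V;Y^N|\tilde Z)-I(V;Z^N|\tilde Z), \tag{12}$$
$$NR\le I(V;Y^N|\tilde Y)-I(V;Z^N|\tilde Y). \tag{13}$$

Write $X^N=(X_1^N,X_2^N)$. The sequence $Z^N$ is a function of $X^N$, and $(Z^N,X_t^N)$ determines $X^N$. So (12) gives, for $t=1,2$,
$$
NR\le I(V;X^N|Z^N\tilde Z)\le H(X_t^N|\tilde Z).
$$
Since the inputs are binary and independent, it follows that
$$
I(X_t^N;\tilde Z)\le N(1-R),\qquad H(Z^N)\ge H(X_1^N)\ge NR. \tag{14}
$$

The bits selected by $\Sigma^N$ and those selected by its complement together form $X^N$. The two selections have the same distribution and are independent of $(V,X^N,\tilde Y)$. Therefore
$$
H(Y^N|\Sigma^NV\tilde Y)\ge\tfrac12H(X^N|V\tilde Y)\ge\tfrac12H(Z^N|V\tilde Y).
$$
Also $H(Y^N|\Sigma^N\tilde Y)\le N$. Substituting into (13),
$$
NR\le N-H(Z^N|\tilde Y)+\tfrac12H(Z^N|V\tilde Y)\le N-\tfrac12H(Z^N|\tilde Y).
$$
Thus $H(Z^N|\tilde Y)\le2N(1-R)$. Combining this with (14) and $R>4/5$,
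$$
I(X_1^NX_2^N;\tilde Y)\ge I(Z^N;\tilde Y)\ge N(3R-2)>2N(1-R)\ge I(X_1^N;\tilde Z)+I(X_2^N;\tilde Z).
$$
The variables $U_t=X_t^N$ form an independent pair for $\mathsf J^{\ell N}$, and they satisfy (6). $\square$

## Appendix D: Proof of Proposition 3

Fix $k$. Choose $\varepsilon\in(0,1)$ so small that $\lambda=\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^k$ satisfies
$$
8k(\lambda-1)^2<(3/8)^{k-1}. \tag{15}
$$
Let $T$ be $X_1\oplus X_2$ passed through a binary symmetric channel with crossover probability $(1-\varepsilon)/2$. For $\eta\in[0,1/8]$, let $\Sigma\subseteq\{1,2\}$ be an independent random set with
$$
\begin{gathered}
\Pr(\Sigma=\{1,2\})=\tfrac14+\eta,\qquad \Pr(\Sigma=\emptyset)=\tfrac14+3\eta,\\
\Pr(\Sigma=\{1\})=\Pr(\Sigma=\{2\})=\tfrac14-2\eta.
\end{gathered}
$$
The observation $O_\eta=(T,\Sigma,(X_t)_{t\in\Sigma})$ has an alphabet of size 18. Let $\mathsf W$ have $Y=O_\eta$ and $Z=O_0$.

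### A. The Secrecy Capacity Is Positive

Take uniform $U_t=X_t$. At $\eta=0$, the gap in each of (4)–(6) equals $I(X_1;X_2|O_0)$. This is positive, because the inputs are correlated given $T$ when $\Sigma=\emptyset$. By continuity, the gate condition holds for small $\eta>0$.

For $U=X_1\oplus X_2$, with $h$ the binary entropy function,
$$
I(U;Y)-I(U;Z)=\eta\,h\big(\tfrac{1-\varepsilon}2\big)>0.
$$
So $\mathsf W$ is not dominated, and Theorem 2 gives $C_s(\mathsf W)>0$.

### B. The Earlier Regions Give Zero

We have $I(U_1U_2;O)=I(U_1;O)+I(U_2;O|U_1)$ for any output $O$, and the channel is symmetric in its inputs. So it suffices to prove that $I(U_1;Y^k)\le I(U_1;Z^k)$ for each fixed PMF of $X_2^k$. By Jensen's inequality, this follows if $H(O_\eta^k)-H(O_0^k)$ is convex in the PMF $P$ of $X_1^k$.

By continuity, we may take $P$ with full support. Consider the line $P(1+s\gamma)$, where $\gamma=\gamma(X_1^k)$ has mean 0 and variance 1 under $P$. In natural units, the second derivative of $H(O_\eta^k)$ at $s=0$ is $-\Phi(\eta)$, where
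$$
\Phi(\eta)=\mathbb E\big[(\mathbb E[\gamma|O_\eta^k])^2\big].
$$
It is therefore enough to show that $\Phi$ is decreasing.

For a pattern $\sigma=(\sigma_1,\dots,\sigma_k)$, let $X_\sigma$ denote the disclosed input bits, and put
$$
\phi(\sigma)=\mathbb E\big[(\mathbb E[\gamma|T^k,X_\sigma])^2\big],\qquad
\phi_0(\sigma)=\mathbb E\big[(\mathbb E[\gamma|X_\sigma])^2\big].
$$
Then $\Phi(\eta)=\mathbb E\phi(\Sigma^k)$, and only the PMF of $\Sigma^k$ depends on $\eta$.

Further conditioning on $T^k$ multiplies each conditional input probability by a factor in $[1/\lambda,\lambda]$. So the two conditional means differ by at most $(\lambda-1)\,\mathbb E[\,|\gamma|\mid X_\sigma]$. By orthogonality, $0\le\phi-\phi_0\le(\lambda-1)^2$. The derivative in $\eta$ of the PMF of $\Sigma^k$ has $\ell_1$ norm at most $8k$. Hence
$$
\Big|\frac{d}{d\eta}\mathbb E(\phi-\phi_0)(\Sigma^k)\Big|\le8k(\lambda-1)^2. \tag{16}
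$$

Since the inputs are independent, $\phi_0$ depends only on the set $A=\{i:1\in\sigma_i\}$. It is increasing in $A$, from 0 on the empty set to 1 on the full set. Each $i$ belongs to $A$ independently with probability $\frac12-\eta$. Therefore
$$
\frac{d}{d\eta}\mathbb E\phi_0(A)=-\sum_{i=1}^k\mathbb E\big[\phi_0(A\cup\{i\})-\phi_0(A\setminus\{i\})\big]\le-(3/8)^{k-1}. \tag{17}
$$
For the inequality, keep in the $i$th term only the event $A\setminus\{i\}=\{1,\dots,i-1\}$. It has probability at least $(3/8)^{k-1}$, and the retained differences sum to 1.

By (15)–(17), $\Phi'(\eta)<0$ on $[0,1/8]$. Hence $D(\mathsf W^k)=0$. $\square$
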